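# MULTI-STAGE NON-CONSERVATIVE TRANSPORT: A SHARP APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-conservative optimal transport (NC-OT), an edge delivers only a fraction $m_{ij}$ of the mass sent along it. One stage is a linear program. The multi-stage problem of Acharya et al. (2026) renormalizes the surviving mass after every stage and minimizes the sum of the stage costs. We determine how well it can be approximated. Suppose that cost equals loss ($c=1-m$), that edges may be closed, and that open edges have $m_{ij}\ge\alpha$. One linear program then achieves the ratio
$$\rho(\alpha)=\frac{\log(1/\alpha)}{1-\alpha},$$
and we prove that every smaller constant is NP-hard to achieve, for every rational $\alpha\in(0,1)$. Hardness survives a sufficiently small constant entropic regularization. Under Gap-ETH, each fixed ratio in $(1,\rho(\alpha))$ takes time $n^{\Theta(\Lambda)}$, where $n$ is the input size and $\Lambda$ bounds the total logarithmic loss. With general costs, every constant ratio is NP-hard. Complete markets with free holding and $c=1-m$ do admit an approximation scheme. Its exponent has the optimal order in the horizon under ETH. For $\alpha\ge1/2$ it also has the optimal order in the accuracy under Gap-ETH, even for bid–ask markets.

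## 1 INTRODUCTION

Non-conservative optimal transport (Kováčová et al., 2025) models transfers that destroy part of what they move, such as trades with proportional fees. Acharya et al. (2026) give a scalable solver, NC-SINKHORN, for a single transfer. In their Appendix D they chain $K$ transfers and optimize the intermediate distributions by multi-start local search. On five-asset instances this saves up to 81% over myopic planning. The same problem is solved at each step of their model predictive control (MPC) scheme.

We ask how far this joint optimizer can be improved. Without losses the problem is a linear program (LP). With losses, each stage is charged relative to the mass that has survived so far, and this rewards simultaneous trades. Consider selling one asset at preservation factor $\alpha$. A single sale costs $1-\alpha$. Selling in many small slices yields the same cash, but the stage costs add up to nearly
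$$\int_0^1\frac{1-\alpha}{1-(1-\alpha)y}\,dy=\log(1/\alpha).$$
Coordination can therefore save a factor $\rho(\alpha)$. Our main result is that, unless P = NP, no efficient algorithm can guarantee any fixed part of this saving on networks with closed edges.

**Challenges.** A reduction must overcome two obstacles. First, the stages interact nonlinearly only through one scalar, the total mass, and the full saving appears only when almost all mass loses value at once. A hard constraint problem, however, has many local constraints. Second, a tight time bound allows only constant dissipation per variable. We use dissipation itself to select the constraints being tested. Mass that will be needed later is shrunk in advance, so that it dominates the renormalized distribution exactly when its turn comes.

Our contributions are:

- A *sharp threshold*. For $c=1-m$ and $m\ge\alpha$, with closed edges allowed, the best constant ratio in polynomial time is $\rho(\alpha)$ unless P = NP (Proposition 1 and Theorem 3). For general costs no constant is achievable (Corollary 4).
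- The *running time below the threshold*. Every fixed ratio above 1 is achievable in time $n^{O(1+\Lambda)}$ (Theorem 2). Under Gap-ETH, beating $\rho(\alpha)$ requires an exponent linear in $\Lambda$ (Theorem 3).
- *Lower bounds for complete markets* with free holding and $c=1-m$. Exact liquidation with bid–ask spreads is NP-hard. Under Gap-ETH, ratio $1+\delta$ needs exponent $\Omega((1-\alpha)/\delta)$ for small $\delta$ (Theorem 5). Under ETH, an approximation scheme for general complete markets needs an exponent linear in the horizon (Theorem 6).

The upper bounds are elementary. The matching lower bounds are the main content.

### 1.1 RELATED WORK

We know of no earlier approximation guarantee or hardness result for multi-stage NC-OT. Its objective is a sum of linear ratios. Such sums are NP-hard to minimize over general polytopes (Matsui, 1996; Freund & Jarre, 2001), and grid methods approximate them when the number of ratios is fixed (Depetrini & Locatelli, 2011; Mittal & Schulz, 2013). Theorem 2 uses the same idea, together with the monotonicity of our denominators. Other hard transport problems owe their difficulty to features absent here, such as a free barycenter support (Altschuler & Boix-Adserà, 2022) or transit times (Chen et al., 2026).

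Our main reduction starts from label cover with weak-agreement soundness (Feige, 1998; Moshkovitz, 2015) and its tight parameterized form (Manurangsi, 2020). The bid–ask reduction is related to minimum-entropy set cover (Cardinal et al., 2008), and groups constraints as in Cohen-Addad et al. (2019). The horizon reduction places labels on a strictly convex curve, a familiar device in geometric hardness (Knauer et al., 2015).

## 2 BACKGROUND

**Multi-stage NC-OT.** There are $N$ sites and $K$ stages. Stage $k$ has a set of *open* edges, with factors $m^k_{ij}\in[\alpha,1]$ and costs $c^k_{ij}\ge0$. All data are rational, and $n$ denotes their encoding length. Given probability vectors $\mu_0=\mu$ and $\mu_K=\nu$, a *schedule* consists of intermediate probability vectors $\mu_k$ and nonnegative plans $\pi^k$ on open edges, with
$$\sum_j\pi^k_{ij}=\mu_{k-1}(i),\qquad \sum_i m^k_{ij}\pi^k_{ij}=S_k\,\mu_k(j),\qquad S_k:=\sum_{ij}m^k_{ij}\pi^k_{ij}.$$
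The problem is to compute
$$\mathrm{OPT}=\min J,\qquad J:=\sum_{k=1}^K\langle c^k,\pi^k\rangle. \tag{1}$$
This is the joint problem of Acharya et al. (2026) with their optional sink omitted. We consider only feasible instances. The *entropic* problem adds $\varepsilon\sum_{ij}\pi^k_{ij}(\log\pi^k_{ij}-1)$ to each stage.

Let $W_k=S_1\cdots S_k$ be the surviving mass, with $W_0=1$, and put $x^k=W_{k-1}\pi^k$. In these variables the constraints say that the first stage sends $\mu$, each later stage sends what the previous one delivered, and the last delivers $W_K\nu$. They define a polytope $\mathcal P$ on which each $W_k$ is linear and positive, and
$$J(x)=\sum_{k=1}^K\frac{\langle c^k,x^k\rangle}{W_{k-1}(x)}. \tag{2}$$
The *dissipation* of a schedule is $-\log W_K$. We write $\Lambda$ for a number, supplied with the instance, that bounds the dissipation of some optimal schedule. The value $K\log(1/\alpha)$ is always valid.

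**Structured instances.** We use the following terms.

- *Loss costs* are $c=1-m$, so that $J=\sum_k(1-S_k)$.
- *Free holding* means that all loops are open, with $m_{ii}=1$ and $c_{ii}=0$.
- A market is *complete* if all edges are open.
- A *bid–ask* market is complete, has free holding, and has $m^k_{ij}=b^k_ia^k_j$ for $i\ne j$.
- In a *liquidation* instance, $\nu$ is concentrated on one site, called cash.

**Complexity assumptions.** An algorithm has ratio $\rho$ if it outputs a number in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$. Our algorithms also output schedules. The Exponential Time Hypothesis (ETH) says that 3-SAT needs time exponential in the number of variables.

Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) posits constants $\zeta,\gamma_0\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNF formulas with $M$ clauses and at most $\Delta$ occurrences per variable. No randomized $O(2^{\zeta M})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma_0M$ clauses. Bounded occurrence is without loss of generality (see Manurangsi, 2020).

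Table 1: Approximability of (1). The third column assumes P ≠ NP and the fourth assumes Gap-ETH.

| Market | Costs | Ratio in polynomial time | Exponent of $n$ |
|---|---|---|---|
| $m\equiv1$ | general | exact, by (2) | $O(1)$ |
| complete with free holding, or bid–ask | $1-m$ | any fixed $1+\delta$, but not exact | $\Theta((1-\alpha)/\delta)$ for $\alpha\ge\frac12$ and small $\delta$ |
| closed edges allowed | $1-m$ | $\rho(\alpha)$ and no smaller constant | $\Theta(\Lambda)$ for fixed ratios in $(1,\rho(\alpha))$ |
| closed edges allowed | general | no constant | $\Theta(\Lambda)$ for fixed ratios above 1 |

## 3 THE APPROXIMATION THRESHOLD

### 3.1 TWO ALGORITHMS

Put $\phi(s)=-\log(1-s)-s$, which is nonnegative and increasing on $[0,1)$. For loss costs,
$$J=-\log W_K-\sum_k\phi(1-S_k). \tag{3}$$
The last sum is the reward for coordination. The first algorithm ignores it.

**Proposition 1 (One linear program).** *For loss costs, every schedule satisfies $J\le-\log W_K\le\rho(\alpha)J$. Hence maximizing $W_K$ over $\mathcal P$ achieves ratio $\rho(\alpha)$.*

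*Proof.* Each $S_k$ lies in $[\alpha,1]$, where convexity gives $1-S\le-\log S\le\rho(\alpha)(1-S)$. Sum over $k$. If $\hat x$ maximizes $W_K$ and $x^\star$ is optimal, then $J(\hat x)\le-\log W_K(\hat x)\le-\log W_K(x^\star)\le\rho(\alpha)\mathrm{OPT}$. □

For losses of at most 15%, this ratio is below 1.084. The second algorithm guesses when the mass is lost.

**Theorem 2 (Approximation scheme).** *For any nonnegative costs and rational $\delta>0$, let $L=\lceil\Lambda/\log(1+\delta)\rceil$. Ratio $1+\delta$ is achieved by solving at most*
$$\binom{K+L}{K}\le\min\{(K+1)^L,(L+1)^K\}$$
*LPs, each of size polynomial in $n$, $L$ and the encoding length of $\delta$.*

*Proof.* For each integer sequence $0\le\ell_0\le\dots\le\ell_{K-1}\le L$, minimize $\sum_k(1+\delta)^{\ell_{k-1}}\langle c^k,x^k\rangle$ over $x\in\mathcal P$, subject to $W_k(x)\ge(1+\delta)^{-\ell_k}$ for $k<K$. Return the best solution. By (2), each LP objective is at least $J$ on its feasible set.

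Let $x^\star$ be optimal with dissipation at most $\Lambda$. Since $W_k$ is nonincreasing, the sequence $\ell_k=\lceil\log_{1+\delta}(1/W_k(x^\star))\rceil$ is among those tried. For it, $x^\star$ is feasible with objective at most $(1+\delta)\mathrm{OPT}$. □

### 3.2 HARDNESS

**Theorem 3 (Sharp threshold).** *Fix a rational $\alpha\in(0,1)$ and $1\le\rho<\rho(\alpha)$. Consider liquidation instances with loss costs, free holding, the same network at every stage, and $m\in\{\alpha,1\}$ on open edges.*

*(a) Achieving ratio $\rho$ is NP-hard.*

*(b) Under Gap-ETH, ratio $\rho$ cannot be achieved in time $f(\Lambda)\,n^{o(\Lambda)}$ for any function $f$. This holds even when $\Lambda$ bounds the dissipation of every schedule.*

*(c) There is $\varepsilon_0=\varepsilon_0(\alpha,\rho)>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, part (a) also holds for the entropic problem on instances with positive optimum.*

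In the proof (Appendix B), each source is a constraint and chooses labels that satisfy it. Each variable has a round in which its constraints hold almost all the mass. A source loses mass at the stage indexed by the label it proposes. Agreement resembles a single sale, and disagreement resembles many small ones.

**Corollary 4 (General costs).** *Fix a rational $\alpha\in(0,1)$ and any $\rho\ge1$. Parts (a) and (b) of Theorem 3 hold for this $\rho$ if loss costs are replaced by costs $c\in\{0,1\}$.*

**Scope.** These results concern the renormalized objective (1). Weighting stage $k$ by $W_{k-1}$ would turn it into an LP. Theorem 3 uses closed edges, and Section 4 shows that it cannot extend to complete markets with free holding unless P = NP. In parts (a) and (b), a large finite penalty can replace closure (Appendix A).

## 4 COMPLETE MARKETS

We now assume a complete market, free holding and loss costs. Any source $i$ can deliver the shape $\nu$ in one stage by splitting its mass in proportion to $\nu_j/m_{ij}$. Thus $\mathrm{OPT}\le1-\alpha$. For the same reason, adding a sink of unit cost at least $1-\alpha$ would change no stage value.

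By Proposition 1 we may take $\Lambda=\log(1/\alpha)$. For $\delta\le1$, Theorem 2 then runs in time $n^{O(1+\log(1/\alpha)/\delta)}$. For fixed $\alpha$ it also runs in time $(n/\delta)^{O(K)}$.

### 4.1 LIQUIDATION WITH BID–ASK SPREADS

**Theorem 5 (Dependence on accuracy).** *Fix a rational $\alpha\in(0,1)$. Consider liquidation of a uniform portfolio in a bid–ask market with loss costs and $m\ge\alpha$.*

*(a) Computing $\mathrm{OPT}$ is NP-hard.*

*(b) Under Gap-ETH there is $\kappa_0>0$, independent of $\alpha$, such that for each fixed $0<\delta\le\kappa_0(1-\alpha)$, ratio $1+\delta$ cannot be achieved in time $O(n^{\kappa_0(1-\alpha)/\delta})$.*

For $\alpha\ge1/2$ we have $\log(1/\alpha)\le2(1-\alpha)$, so this exponent matches Theorem 2 up to an absolute constant. The proof is in Appendix C.1.

### 4.2 THE COST OF LOOK-AHEAD

An MPC step with look-ahead $K$ solves a $K$-stage problem.

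**Theorem 6 (Dependence on the horizon).** *Fix a rational $\alpha\in(0,1)$. Under ETH, no approximation scheme runs in time $f(K)\,(n/\delta)^{o(K)}$ with $f$ computable. This holds for liquidation in a complete market with free holding, loss costs and $m\ge\alpha$, even if the market is the same at every stage.*

The proof is in Appendix C.2.

## 5 CONCLUSION

For loss costs on general networks, maximizing terminal mass gives the best constant guarantee for multi-stage NC-OT available in polynomial time, unless P = NP. Under Gap-ETH, any better constant needs an exponent of the same order as enumerating the times at which mass is lost.

**Limitations and future work.** The lower bounds are worst-case statements and do not address local search on small instances. Theorem 3(c) covers only sufficiently small regularization, and Theorems 5 and 6 concern the unregularized problem. We do not determine the constants in the exponents or the exact complexity for a fixed number of stages.

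# SUPPLEMENTARY MATERIAL

Appendix A describes schedules by paths. Appendix B proves the threshold, and Appendix C treats complete markets.

## A PATHS AND ROUTE NETWORKS

A *path* uses one open edge per stage. Let $w_k$ be the product of its first $k$ factors. A probability law on paths with initial distribution $\mu$ defines flows
$$x^k_{ij}=\mathbb E\big[w_{k-1}\mathbf 1\{\text{stage }k\text{ uses }(i,j)\}\big],\qquad W_k=\mathbb E\,w_k.$$
Each stage then sends what the previous one delivered. Every schedule arises this way: take the Markov chain with transitions $\pi^k_{ij}/\mu_{k-1}(i)$ and use induction on $k$. Since all factors are positive, the terminal constraint of a liquidation instance says exactly that the path ends at cash almost surely.

A *route network* is specified by sources, each with a nonempty list of *routes*. A route is a sequence of $K\ge2$ factors. Give each route its own directed path of $K$ edges from its source to cash, with private internal sites. Add free holding, close all other edges, and use this network at every stage. A path that reaches cash in time cannot hold. A schedule is therefore just a probability distribution on the routes of each source.

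**Finite penalties.** Suppose the route costs are at most 1. Open every closed edge with factor 1 and cost $2K\alpha^{-2K}$. Paths of total probability $\omega$ that use such edges pay penalties of at least $2K\omega\alpha^{-K}$. Move them to routes from the same sources. Apart from penalties, each numerator and denominator in (2) changes by at most $\omega$. Each ratio is at most 1 and each denominator is at least $\alpha^K$, so the remaining cost rises by at most $2K\omega\alpha^{-K}$. Thus the optimum is unchanged.

For small losses, no penalty is needed.

**Lemma 7 (Pruning).** *Consider a liquidation instance with loss costs, and let $\beta\in(1/2,1)$. Suppose every path from a source to cash is either good, with $w_K\ge\beta$, or bad, with $w_K\le2-1/\beta$. If every source has a good path, then some optimal schedule uses only good paths.*

*Proof.* The losses $D_k=W_{k-1}-W_k$ are sums of nonnegative contributions from the paths, and $J=\sum_kD_k/(1-\sum_{l<k}D_l)$. We have
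$$1\le\frac{\partial J}{\partial D_k}=\frac1{W_{k-1}}+\sum_{l>k}\frac{D_l}{W_{l-1}^2}\le\frac1{W_K},$$
because $D_l/W_{l-1}^2\le1/W_l-1/W_{l-1}$.

Let the bad paths have probability $\omega$. Deleting their contributions to $D$ lowers $J$ by at least $\omega(1/\beta-1)$. Now add the contributions of good paths from the same sources. This raises $\sum_kD_k$ by at most $\omega(1-\beta)$, and $W_K\ge\beta$ throughout the addition. So $J$ rises by at most $\omega(1/\beta-1)$. □

## B PROOF OF THE THRESHOLD

### B.1 LABEL COVER

A label cover instance has a biregular bipartite graph on $U=\{1,\dots,q\}$ and $V$, with left degree $d$ and right degree $t$. Each $u\in U$ has an alphabet contained in $\{1,\dots,B\}$. Each edge $uv$ has a map, its *projection*, from the labels of $u$ to the labels of $v$. We must distinguish two cases.

- **Yes:** some labeling of $U$ makes all $t$ projections equal at every $v$.
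- **No:** under every labeling of $U$, at most $|V|/t$ right vertices receive two equal projections.

**Lemma 8 (Known hardness).** *For every fixed $t\ge2$, this problem is NP-hard, even with $d$ and $B$ bounded in terms of $t$. Under Gap-ETH, with $d$ and $B$ unrestricted, it cannot be solved in time $f(q)\,n_0^{o(q)}$ for any $f$, where $n_0$ is the instance size.*

*Proof.* The second statement is Theorem 9 in the arXiv version of Manurangsi (2020), with soundness $1/t$.

We recall the standard derivation of the first. For each $\gamma>0$, it is NP-hard to distinguish fully satisfiable biregular label cover instances from those where every labeling of both sides satisfies at most a $\gamma$ fraction of edges. Here an edge is satisfied if the left label projects to the right label. The degrees and alphabets are bounded in terms of $\gamma$ (Arora et al., 1998; Raz, 1998; Feige, 1998).

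Take $\gamma=t^{-3}$ and make $t$ copies of the left side. For each right vertex and each $t$-tuple $(u_1,\dots,u_t)$ of its neighbors, create a new right vertex. Join it to the $i$-th copy of $u_i$, for every $i$, with the original projection. The new instance is biregular, and full satisfiability gives the Yes case.

In the other case, fix a labeling and $i\ne j$. Positions $i$ and $j$ agree with probability at most $\gamma$. Indeed, label the original left side by copy $i$, and each original right vertex by the projection from a random neighbor in copy $j$. The expected fraction of satisfied edges equals that probability. A union bound over pairs gives the No case. □

### B.2 THE NETWORK

Write $\eta=1-\alpha$ and $\lambda=\log(1/\alpha)$. Choose integers $t,R\ge2$ and $D$ with $\alpha^D\le1/4$, and set
$$T=R+D,\qquad \xi=4\alpha^D.$$
These constants will depend only on $\alpha$ and $\rho$.

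The sources are the vertices $v\in V$. Source $v$ has one route for each tuple $\sigma=(\sigma_u)_{u\sim v}$ of labels whose $t$ projections are equal. If some source has no route, the instance is not a Yes instance and we stop. Define
$$r_u(v)=\min\{|u-u'|:u'\sim v\}.$$
Call $v$ *active* in round $u$ if $r_u(v)=0$. There are $d$ active sources, and at most $2d$ sources have $r_u(v)=j$ for each $j\ge1$. The initial distribution is
$$\mu(v)=\alpha^{Tr_1(v)}/Z,\qquad Z=\sum_v\alpha^{Tr_1(v)}\le d(1+4\alpha^T)\le2d.$$

At each stage a route either *drops*, with factor $\alpha$, or has factor 1. Its *depth* is $Tr_1(v)$ plus its number of drops so far. If source $v$ uses the distribution $P_v$, then route $\sigma$ carries mass $P_v(\sigma)\alpha^{\mathrm{depth}}/Z$.

The stages form rounds $u=1,\dots,q$. We maintain the following invariant:
$$\text{at the start of round }u,\text{ every route of }v\text{ has depth }T(u-1+r_u(v)). \tag{4}$$
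It holds for $u=1$ by definition.

1. **Sweeps.** Round $u$ consists of $R$ sweeps of $B$ stages each. In each sweep, a route $\sigma$ of an active source drops once, at stage $\sigma_u$. Other routes do not drop.
2. **Settling.** Between rounds $u$ and $u+1$ there are $2T$ stages. Each route drops in as many of the first of these stages as are needed to restore (4).

Settling requires $T(1+r_{u+1}(v)-r_u(v))$ drops, less $R$ if $v$ was active. This number lies in $[0,2T]$, because $|r_{u+1}(v)-r_u(v)|\le1$ and the difference is nonnegative for active $v$.

There are $K\le q(RB+2T)$ stages and at most $|V|B^t$ routes, so $n=n_0^{O(1)}$. The sources active in the last round give
$$W_K\ge d\,\alpha^{T(q-1)+R}/Z\ge\alpha^{Tq}. \tag{5}$$
Hence every schedule has dissipation at most $qT\lambda$.

### B.3 THE COST OF A SWEEP

Fix a sweep in round $u$, and scale the active mass at its start to 1. By (4), the inactive mass is a number $\iota$, constant during the sweep, with
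$$\iota\le2\sum_{j\ge1}\alpha^{Tj-R}\le\xi.$$
All active routes have the same depth at the start of the sweep. The share of active mass proposing label $b$ is therefore
$$z_{u,b}=\frac1d\sum_{v\sim u}P_v(\sigma_u=b).$$
With $Y_b=\sum_{b'\le b}z_{u,b'}$, the sweep costs exactly
$$\sum_{b=1}^B\frac{\eta\,z_{u,b}}{1+\iota-\eta Y_{b-1}}. \tag{6}$$

**Yes instances.** Let each source follow the satisfying labeling. Every sweep then has a stage with $1-S_k\ge\eta/(1+\xi)$. By (3) and (5),
$$\frac{\mathrm{OPT}}{qR}\le\Big(1+\frac DR\Big)\lambda-\phi\Big(\frac{\eta}{1+\xi}\Big)=:A_{\rm yes}. \tag{7}$$

**No instances.** Fix any schedule. Let $\tau_u$ be a label maximizing $z_{u,b}$, and put $z_u^*=z_{u,\tau_u}$. If a route of $v$ agrees with $\tau$ at two neighbors, then $\tau$ has two equal projections at $v$. This is possible for at most $|V|/t$ sources. Hence
$$d\sum_uz_u^*=\sum_v\mathbb E_{\sigma\sim P_v}\#\{u\sim v:\sigma_u=\tau_u\}\le|V|+\frac{|V|}{t}\,t=\frac{2qd}{t}.$$

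For $y\in[Y_{b-1},Y_b]$, the $b$-th denominator in (6) is at most $1+\xi+z_u^*-\eta y$. So the sweep costs at least
$$\int_0^1\frac{\eta\,dy}{1+\xi+z_u^*-\eta y}=\log\frac{1+\xi+z_u^*}{\alpha+\xi+z_u^*}\ge\lambda-\frac{\xi+z_u^*}{\alpha}.$$
Settling has nonnegative cost. Summing over all sweeps gives
$$\frac{\mathrm{OPT}}{qR}\ge\lambda-\frac{\xi+2/t}{\alpha}=:A_{\rm no}. \tag{8}$$

### B.4 PROOFS OF THEOREM 3 AND COROLLARY 4

*Parts (a) and (b).* Take $t$ and $D$ large, and then $R$ much larger than $D$. Then $A_{\rm yes}$ approaches $\lambda-\phi(\eta)=\eta$, and $A_{\rm no}$ approaches $\lambda$. Since $\rho<\lambda/\eta$, we can fix these constants with $A_{\rm no}>\rho A_{\rm yes}$. An algorithm with ratio $\rho$ then distinguishes the two cases. By (5) we may supply $\Lambda=\lceil T\lambda\rceil q=O(q)$. Since $n=n_0^{O(1)}$, both parts follow from Lemma 8.

*Part (c).* Use the NP-hard instances with $d$ and $B$ constant, so that $K=O(q)$. The entropic objective is $J-\varepsilon\sum_k(H(\pi^k)+1)$, where $H$ is Shannon entropy.

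During round $u$ and the settling after it, the depth of a route of $v$ lies between $T(u-1+r_u(v))$ and $T(u+1+r_u(v))$. Each plan in this period therefore gives probability at most $2\alpha^{T(j-2)}$ to the sources with $r_u(v)=j$. These sources have at most $2dB^t$ routes. The geometric tail bounds the entropy of $j$ by a constant, and the conditional entropy of the route is at most $\log(2dB^t)$.

Thus regularization changes the cost of every schedule by at most $C\varepsilon q$, with $C=C(\alpha,\rho)$. For small $\varepsilon_0$, the ratio between (8) and (7) still exceeds $\rho$. The optimum also stays positive, because (6) is always at least $\eta/(1+\xi)$. □

*Proof of Corollary 4.* Choose an integer $s$ with $\rho(\alpha^s)>\rho$, and build the network above for $\alpha^s$. Subdivide each stage into $s$ stages. A drop becomes $s$ edges of factor $\alpha$, and every other route edge becomes $s$ edges of factor 1. Charge cost 1 on the first edge of each subdivided drop and 0 elsewhere. Every schedule keeps its dissipation, and its cost is the old cost divided by $1-\alpha^s$. The gap is unchanged. □

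## C PROOFS FOR COMPLETE MARKETS

### C.1 PROOF OF THEOREM 5

Take a formula from the gap problem of Section 2, with $M$ clauses. We may assume that $\gamma_0$ is rational. Put $\gamma=\gamma_0/(192\Delta)$, and split the clauses into $q\le M$ groups of size at most $h=\lceil M/q\rceil$.

**A set system.** For each variable, list the groups containing it in increasing order, and join consecutive ones by a *link*. Each link $e$ contributes two elements, $(e,0)$ and $(e,1)$. A group $g$ meets $\deg g\le6h$ links. Give it $12h-\deg g$ private elements. The universe then has $12hq\le24M$ elements.

For each group $g$, and each assignment $\sigma$ to its variables that satisfies its clauses, form a set. It contains the private elements of $g$ and one element of each link $e$ meeting $g$. If $e$ belongs to the variable $x$, that element is $(e,\sigma(x))$ when $g$ is the lower end of $e$, and $(e,1-\sigma(x))$ otherwise.

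Call the sets $A_1,\dots,A_K$, where $K\le q8^h$. Each contains exactly a $1/q$ fraction of the universe. A satisfying assignment gives $q$ sets that partition the universe. In particular, if some element lies in no set, the formula is unsatisfiable and we stop.

Suppose every assignment violates at least $\gamma_0M$ clauses. Choose at most one set per group, and let $X$ elements remain uncovered. The groups with no chosen set contain at most $X/6$ clauses, since each has at least $6h$ private elements. At most $X$ links have an uncovered element. On every other link, both groups have chosen sets and they agree.

Give each variable whose links are all covered the value used by its chosen groups, if there are any. Set the other variables arbitrarily. This violates at most $X/6+\Delta X\le2\Delta X$ clauses. Hence $X\ge\gamma_0M/(2\Delta)$, so at least a $4\gamma$ fraction of the universe is uncovered.

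**The market.** The sites are the elements and cash, and $\mu$ is uniform on the elements. Let $\theta=\gamma(1-\alpha)/6$. At stage $k$, an element has bid factor $1-\theta$ if it lies in $A_k$, and $1-2\theta$ otherwise. Every element has ask factor $1-2\theta$. Cash has both factors equal to 1. All edges then have $m\ge(1-2\theta)^2\ge\alpha$.

Call a path good if its only trade is a sale to cash at factor $1-\theta$. Every other path to cash has $w_K\le1-2\theta\le2-1/(1-\theta)$. By Lemma 7 we may restrict to good paths.

Let $z_k$ be the initial mass sold at stage $k$. Then $W_K=1-\theta$ and $1-S_k=\theta z_k/W_{k-1}\le\theta$. Put $\lambda_0=-\log(1-\theta)$. From (3) and $s^2/2\le\phi(s)\le s^2/(2(1-s))$, we get
$$\frac{\theta^2}{2}\sum_kz_k^2\le\lambda_0-J\le\frac{\theta^2}{2(1-\theta)^3}\sum_kz_k^2. \tag{9}$$

If the formula is satisfiable, sell the $q$ sets of a partition. This gives
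$$\mathrm{OPT}\le\lambda_0-\frac{\theta^2}{2q}.$$

In the other case, call a stage *heavy* if $z_k>3/(4q)$. Two sets of one group share at least half their elements, so their union has mass at most $3/(2q)$. Each group thus has at most one heavy stage. By the covering bound, mass at least $4\gamma$ is sold at stages that are not heavy. Since every $z_k\le1/q$, we have $\sum_kz_k^2\le(1-\gamma)/q$. Using $(1-\theta)^3\ge1-\gamma/2$ in (9) gives
$$\mathrm{OPT}\ge\lambda_0-\frac{\theta^2}{2q}+\frac{\gamma\theta^2}{4q}.$$
As $\lambda_0<2\theta$, the two cases differ by a factor greater than $1+\gamma\theta/(8q)$.

**Choice of $q$.** For (a), take $q=M$. The reduction is then polynomial, and the gap problem is NP-hard for suitable $\gamma_0$ and $\Delta$ (Arora et al., 1998; Feige, 1998).

For (b), let $\kappa_0=\zeta\gamma^2/300$ and $E=\kappa_0(1-\alpha)/\delta\ge1$. Take the constant
$$q=\Big\lfloor\frac{\gamma\theta}{8\delta}\Big\rfloor\ge\frac{\gamma^2(1-\alpha)}{96\,\delta},$$
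and solve formulas with $M<q$ directly. Ratio $1+\delta$ distinguishes the two cases, and $n\le\mathrm{poly}(M)\,2^{3M/q}$. An $O(n^E)$-time algorithm would solve the gap problem in time $\mathrm{poly}(M)\,2^{3EM/q}\le\mathrm{poly}(M)\,2^{0.96\zeta M}$. This contradicts Gap-ETH. □

### C.2 PROOF OF THEOREM 6

Under ETH, deciding whether a graph on $\{1,\dots,h\}$ has a clique of size $q$ is impossible in time $f(q)h^{o(q)}$ with $f$ computable (Chen et al., 2006). Assume that $3\le q\le h$ and that the graph has an edge. Set
$$\kappa=\frac{1-\alpha}{10q},\qquad\theta=\frac\kappa h,\qquad p=\frac2q,\qquad g(y)=(1-\kappa)\frac{(p\theta y)^2}{1+p\theta y}.$$

**The market.** Build a route network with $K=2q+1$ stages. The sources are the pairs $a<b$ of positions in $\{1,\dots,q\}$, with equal mass. Each has one route for every ordered pair $(i,j)$ of adjacent vertices. This route proposes $i_a=i$ and $i_b=j$, and we set $i_l=0$ at the other positions. Its factors are determined by
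$$w_{2l-1}=(1-\kappa)^{2l-1}(1+\theta i_l),\qquad w_{2l}=(1-\kappa)^{2l}\qquad(1\le l\le q),$$
and by a last factor of $1-(g(i)+g(j))/p\ge1-\kappa$.

All these factors lie in $[1-2\kappa,1]$, and every route has $w_K\ge1-3q\kappa=:\beta$. Open all remaining edges with factor $\alpha$. Every path to cash other than a route uses such an edge. Since $1/\beta-1\le\frac37(1-\alpha)$, Lemma 7 lets us restrict to routes.

**The cost.** A fraction $p$ of the sources contain position $l$. Let $I_l$ be the vertex proposed for $l$ by a random such source under the schedule. Then
$$W_{2l}=(1-\kappa)^{2l},\qquad W_{2l-1}=(1-\kappa)^{2l-1}(1+p\theta\,\mathbb EI_l).$$
Stages $2l-1$ and $2l$ together cost $2\kappa-g(\mathbb EI_l)$. All routes have the same $w_{2q}$, so the last stage costs $\sum_l\mathbb E\,g(I_l)$. Therefore
$$J=2q\kappa+\sum_{l=1}^q\big[\mathbb E\,g(I_l)-g(\mathbb EI_l)\big].$$
On $[0,h]$ we have $g''(y)=2(1-\kappa)p^2\theta^2/(1+p\theta y)^3\ge p^2\theta^2$. Each bracket is thus at least $\frac12p^2\theta^2\operatorname{Var}I_l$.

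A clique makes every $I_l$ constant and gives $\mathrm{OPT}=2q\kappa$.

Suppose there is no clique. Since $J$ is concave in the route probabilities, some optimal schedule uses one route per source. If every $I_l$ were constant, the proposed vertices would be pairwise adjacent. So some position receives $q-1$ equally weighted integer proposals that are not all equal. Their variance is at least $q^{-2}$, which gives
$$\mathrm{OPT}\ge2q\kappa\Big(1+\frac{\kappa}{q^5h^2}\Big).$$

Accuracy $\delta=\kappa/(2q^5h^2)$ distinguishes the two cases. Both $n$ and $1/\delta$ are polynomial in $h$, and $K=2q+1$. A scheme with the stated running time would contradict ETH. □
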